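# Factorization with Graph Information: An Exact Threshold for Hardness and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Without side information, a fully observed matrix is optimally factorized by one singular value decomposition. We ask what becomes of this fact when the factors are penalized by graph Laplacians, as in the GRALS method of Rao, Yu, Ravikumar and Dhillon. The answer is a sharp computational threshold in the number $k$ of latent factors. We give an explicit integer $q$, determined through elliptic integrals by the condition numbers of the two penalties, with the following property. For data of rank $r$ and $k\ge qr$, the problem is solvable in polynomial time, and GRALS converges to a global minimizer from almost every starting point. For every rational $0<c<q$, the problem with $k=cr$ is NP-hard, even on path graphs. We also prove global convergence for noisy, sparsely sampled data under sufficient regularization.

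## 1 Introduction

Collaborative filtering methods often have access to a graph on the users and a graph on the items. Given ratings $Y\in\mathbb R^{m\times n}$ observed on a set $\Omega$, Rao et al. [1] use such graphs through the programs

$$\min_{W\in\mathbb R^{m\times k},\,H\in\mathbb R^{n\times k}} F(W,H):=\tfrac12\|\mathcal P_\Omega(Y-WH^T)\|_F^2+\tfrac12\operatorname{tr}(W^TL_wW)+\tfrac12\operatorname{tr}(H^TL_hH),\tag{1}$$

$$\min_Z f(Z):=\tfrac12\|\mathcal P_\Omega(Y-Z)\|_F^2+\|Z\|_{\mathscr A},\qquad \|Z\|_{\mathscr A}:=\|L_w^{1/2}ZL_h^{1/2}\|_*,\tag{2}$$

where $L_w,L_h$ are shifted Laplacians. Their algorithm, GRALS, alternates between $W$ and $H$ in (1). Their statistical theory concerns a constrained form of the convex program (2). A remark links the two by suggesting that local minimizers are global once the *width* $k$ exceeds the true rank.

The fully observed case serves as a warm-up in [1], since each half step is then a Sylvester equation. We ask whether it is actually easy: *if every entry of a rank $r$ matrix is known, for which widths can (1) be solved?* Our contributions are the following:

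- We find the exact ratio $k/r$ at which the problem passes from NP-hard to polynomial time. At $k=r$, with condition numbers $\kappa_w,\kappa_h$, it is tractable if $(\sqrt{\kappa_w}-1)(\sqrt{\kappa_h}-1)\le2$ and NP-hard otherwise.
- We show that GRALS almost surely finds a global minimizer on the whole tractable side, including the threshold itself. This requires a saddle avoidance theorem for an iteration whose Jacobian can be singular everywhere.
- We extend global convergence to noisy completion with order $(m+n)\log(m+n)$ samples.

**Related Work and Key Differences**

Rank deficient local minimizers of programs like (1) are globally optimal [2], but this does not say which width forces rank deficiency. The sharpest general criterion we know is due to Ouyang, Pong and Yue [3], following Zhang [4]. For a loss with condition number $\kappa$ in large dimensions, it requires $k$ to exceed $(\kappa-1)^2/4$ times the rank of the convex solution. For (1), a change of variables gives $\kappa=\kappa_w\kappa_h$. Our threshold is logarithmic in each condition number, refers to the rank of the data, and is matched by a lower bound against all polynomial time algorithms, unless P = NP.

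The rank and landscape results of [5, 6] assume restricted isometry. Wang et al. [7] prove recovery with graph information for a different, specially initialized algorithm. Fithian and Mazumder [8] note that (2) generally has no closed form, even with all entries observed. Known hardness results for low rank approximation encode an instance in entrywise weights or missing entries [9]. Our instances have neither, and their graphs are paths.

Convergence of GRALS to a stationary point follows from [10]. The saddle avoidance theorems of [11, 12] need an invertible Jacobian or, for plain alternating minimization, a full rank mixed Hessian. Our width bound uses the Zolotarev estimates of Beckermann and Townsend [13]. The inequality that appears at $k=r$ is Strang's condition for $AB+BA$ to be positive semidefinite [14].

## 2 Graph-Structured Factorization and the Critical Width

Let $E^w,E^h$ be adjacency matrices with nonnegative weights. As in [1], set

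$$L_w=\lambda_L\mathbf{Lap}(E^w)+\lambda_wI,\qquad L_h=\lambda_L\mathbf{Lap}(E^h)+\lambda_hI,$$

with $\lambda_L\ge0$ and $\lambda_w,\lambda_h>0$. Throughout, $\kappa_w,\kappa_h$ are upper bounds on the condition numbers of these matrices, and $r\ge1$.

The dual of $\|\cdot\|_{\mathscr A}$ is $\|R\|_{\mathscr A}^*=\|L_w^{-1/2}RL_h^{-1/2}\|$, where $\|\cdot\|$ is the spectral norm. By the variational formula for the nuclear norm, $F(W,H)\ge f(WH^T)$, and the value of (1) is the minimum of $f$ over matrices of rank at most $k$. A point is *second-order stationary* if $\nabla F=0$ and $\nabla^2F\succeq0$ there.

Let $K(x)$ be the complete elliptic integral of the first kind with modulus $x$. The Grötzsch function $\mu(x)=\frac\pi2K(\sqrt{1-x^2})/K(x)$ decreases strictly from $\infty$ to $0$ on $(0,1]$. Define

$$\theta:=\frac{2}{\pi^2}\,\mu(\kappa_w^{-1/2})\,\mu(\kappa_h^{-1/2}),\qquad q:=\max\{1,\lceil\theta\rceil\}.\tag{3}$$

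We call $qr$ the *critical width*. The classical relations $\mu(x)\le\log(4/x)$ and $\mu(x)\mu(\frac{1-x}{1+x})=\pi^2/2$ give

$$\theta\le\frac{\log(16\kappa_w)\log(16\kappa_h)}{2\pi^2},\qquad q=1\iff(\sqrt{\kappa_w}-1)(\sqrt{\kappa_h}-1)\le2.\tag{4}$$

## 3 Global Convergence of GRALS

We study GRALS with exact subproblem solves:

$$H_t=\arg\min_HF(W_t,H),\qquad W_{t+1}=\arg\min_WF(W,H_t).$$

**Theorem 1.** *For every $Y$, $\Omega$ and $k$, and Lebesgue almost every $W_0$, the iterates converge to a second-order stationary point of (1).*

The proof is in Appendix A. The map $W_t\mapsto W_{t+1}$ can collapse the whole space onto a null set, so the usual argument of pulling back stable manifolds does not apply. We use instead that the ranks of the Jacobians of its iterates eventually stabilize.

### 3.1 Fully Observed Case

**Theorem 2.** *Suppose that all entries are observed, $\operatorname{rank}Y\le r$ and $k\ge qr$. Then every second-order stationary point of (1) is a global minimizer, and its product $WH^T$ solves (2). In particular, GRALS converges to a global minimizer from almost every $W_0$. For fixed $\kappa_w,\kappa_h$, problem (1) can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

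Appendix B contains the proof. It also shows that well connected graphs need almost no extra width, however the parameters are tuned.

**Corollary 1.** *Suppose both graphs are connected, and that in each Laplacian the ratio of the largest to the smallest nonzero eigenvalue is at most $3+2\sqrt2$. Then the optimality and convergence conclusions of Theorem 2 hold for all $k\ge r+2$ and all $\lambda_L,\lambda_w,\lambda_h$.*

This covers all non-bipartite Ramanujan graphs of degree at least 7.

### 3.2 Partially Observed Case

Let the entries of $Y$ be independent and lie in $[-1,1]$, and let $Z^\star=\mathbb EY$ have rank at most $r$. Each entry is observed independently with probability $p$. Assume $d:=p(m+n)\ge\log(m+n)$, and put

$$\lambda:=\sqrt{\lambda_w\lambda_h},\qquad\tilde q:=\lceil\log_4(3\min\{\kappa_w,\kappa_h\})\rceil\,\lceil\log_5(6\kappa_w\kappa_h)\rceil.$$

**Theorem 3.** *There are an absolute constant $C$ and a constant $C'=C'(\kappa_w,\kappa_h)$ for which the following holds with probability at least $1-1/(m+n)$, simultaneously for all graphs and parameters. Suppose that either*

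*(a) $\lambda\ge C'd^{3/4}$ and $k\ge(\lfloor\theta\rfloor+1)r$, or*

*(b) $\lambda\ge Cd^{3/4}$ and $k\ge\tilde qr$.*

*Then every second-order stationary point of (1) is a global minimizer, its product solves (2), and*

$$\|WH^T-Z^\star\|_F^2\le\frac{3}{2p}\|Z^\star\|_{\mathscr A}.$$

*GRALS converges to such a point from almost every $W_0$.*

See Appendix C for the proof. The width in (a) is the critical width unless $\theta$ is a positive integer. The graphs may be built from the observed ratings, and nothing is assumed about the singular values of $Z^\star$.

**Remark on the Regularization Level.** Take $m=n$ and $\lambda_w=\lambda_h\asymp d^{3/4}$. Suppose $Z^\star$ has factors with bounded rows whose Laplacian penalties are at most of the order of their ridge penalties. Then $\|Z^\star\|_{\mathscr A}=O(\lambda n)$, and the mean squared error is $O(d^{-1/4})$. This gives consistency, but not the minimax rate.

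## 4 Hardness Below the Critical Width

Our main result is that the ratio $q$ in Theorem 2 cannot be lowered by any efficient method.

**Theorem 4.** *Fix rationals $\kappa_w,\kappa_h\ge1$, not both equal to 1, and a rational $c\in(0,q)$. Let $P_m$ be the path on $m$ vertices, and set*

$$L_w=I+\tfrac{\kappa_w-1}{4}\mathbf{Lap}(P_m),\qquad L_h=I+\tfrac{\kappa_h-1}{4}\mathbf{Lap}(P_m).$$

*Given a fully observed rational $m\times m$ matrix $Y$ with $\|Y\|=O(1)$, and width $k=c\cdot\operatorname{rank}Y$, it is NP-hard to compute the value of (1) to within $1/m$. For every fixed $\xi>0$, the same holds on instances with $k\ge qr-r^{\xi}$, where $r=\operatorname{rank}Y$.*

The complete proof is in Appendix D.

**Proof Sketch:**

- An extremal Cauchy matrix gives a block of data of rank one whose optimal fit uses $q$ factors (Appendix D.1).
- For data just above the shrinkage level, choosing which factors to keep is equivalent to choosing a cut in a graph (Appendix D.2).
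- Copies of the first block absorb all surplus width without changing the cut problem. The resulting instance embeds in the spectrum of a long path (Appendices D.3 and D.4).

Taking $c=1$ and using (4) settles the most natural choice of width.

**Corollary 2.** *Fix rationals $\kappa_w,\kappa_h\ge1$. The fully observed problem (1) with $k=\operatorname{rank}Y$ is solvable in polynomial time if $(\sqrt{\kappa_w}-1)(\sqrt{\kappa_h}-1)\le2$, and is NP-hard otherwise.*

### 4.1 Comparison to Standard Matrix Factorization

With no graph, thresholding the singular values of $Y$ solves (1) at every width. With one graph, $q=1$: the problem is easy for $k\ge r$, but compression to any fixed fraction of $r$ is NP-hard. With two graphs, $q$ is unbounded as the condition numbers grow. No fixed multiple of the true rank then makes the problem tractable for all parameter values.

## 5 Worked Examples

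**Size of the Threshold:** For $\kappa_w=\kappa_h=\kappa$, the integer $q$ increases when $\kappa^{-1/2}$ passes a classical singular modulus, at which $K(\sqrt{1-x^2})/K(x)=\sqrt{2q}$.

| $q$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Largest $\kappa$ (rounded) | 5.83 | 33.97 | 137.9 | 452.3 | 1290 |

At $\kappa=100$ the critical width is $3r$. The general criterion of [3] asks for about $2.5\times10^7$ times the solution rank.

**One Rating, Two Factors:** Let both graphs be a single edge, and take

$$L_w=L_h=\frac{35}{3}\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\qquad Y=\begin{pmatrix}256&0\\0&0\end{pmatrix},\qquad Z=\begin{pmatrix}200&35\\35&0\end{pmatrix}.$$

Here $\kappa=9$ and $q=2$. The matrix $L_w^{-1/2}(Y-Z)L_h^{-1/2}=\frac15\left(\begin{smallmatrix}4&-3\\-3&-4\end{smallmatrix}\right)$ is orthogonal, and $\langle Y-Z,Z\rangle=8750=\|Z\|_{\mathscr A}$. So the rank two matrix $Z$ solves (2) for data of rank one.

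## 6 Discussion

For fully observed data, the ratio $k/r$ at which graph regularized factorization stops being NP-hard is also the ratio at which GRALS is guaranteed to solve it. Several limits remain. Theorem 1 gives no iteration bound and does not cover truncated conjugate gradient solves. Theorem 4 is a worst-case statement, with growing rank and inverse polynomial accuracy. We do not know whether $d^{3/4}$ in Theorem 3 can be lowered to the noise level $d^{1/2}$.

## A Proof of Theorem 1

**Convergence.** The polynomial $F$ is coercive, and strongly convex in each block with modulus $\lambda_0=\min\{\lambda_w,\lambda_h\}$. Hence $z_t=(W_t,H_t)$ is bounded and

$$F(z_t)-F(z_{t+1})\ge\tfrac{\lambda_0}{2}\|z_{t+1}-z_t\|_F^2.$$

Since $\nabla_HF(z_{t+1})=0$ and $\nabla_WF(W_{t+1},H_t)=0$, we also have $\|\nabla F(z_{t+1})\|_F=O(\|z_{t+1}-z_t\|_F)$. For a polynomial objective, a bounded sequence with these two properties converges to a stationary point [15, Theorem 2.9].

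**Expansion near a saddle.** The map $\Phi:W_t\mapsto W_{t+1}$ is rational without real poles, and so is real analytic. Let $(W^*,H^*)$ be stationary but not second-order stationary. In terms of the Hessian blocks,

$$J:=D\Phi(W^*)=F_{WW}^{-1}F_{WH}F_{HH}^{-1}F_{HW}.$$

Work in the inner product defined by $F_{WW}$. There $J$ is self-adjoint and positive semidefinite. By the Schur complement criterion, its largest eigenvalue $a$ exceeds 1.

Write $v=v_++v_-$ for the decomposition along the top eigenspace and its orthogonal complement. Let $b\in[1,a)$ bound the other eigenvalues, and put $\delta=(a-b)/5$. Choose a closed ball $\mathcal B$ around $W^*$ on which $\|D\Phi-J\|\le\delta$. If $\|J'-J\|\le\delta$ and $v$ lies in the open cone $\mathcal K=\{\|v_+\|>\|v_-\|\}$, then

$$\|(J'v)_+\|\ge(a-2\delta)\|v_+\|>(b+2\delta)\|v_+\|\ge\|(J'v)_-\|.\tag{5}$$

Thus $J'$ preserves $\mathcal K$ and expands $v_+$ by at least $a-2\delta>1$. This applies to averages of $D\Phi$ along segments in $\mathcal B$. Let $\mathcal T$ be the closed set of points whose orbits never leave $\mathcal B$. Since $\mathcal B$ is bounded, no two points of $\mathcal T$ differ by a vector in $\mathcal K$.

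**Stabilization of ranks.** Let $\rho_t=\max_x\operatorname{rank}D\Phi^t(x)$. This sequence is nonincreasing, so it is constant from some index $N\ge1$ onward. Call $x$ *generic* if $\operatorname{rank}D\Phi^t(x)=\rho_t$ for all $t$. Almost every point is generic, because a nonzero analytic function vanishes only on a null set.

For generic $x$ and every $t$,

$$\operatorname{im}D\Phi^{t+N}(x)=\operatorname{im}D\Phi^N(\Phi^t(x)).\tag{6}$$

Indeed, the chain rule gives the inclusion $\subseteq$. The left side has dimension $\rho_N$, and the right side has dimension at most $\rho_N$.

Let $\mathcal S_t=(\Phi^t)^{-1}(\mathcal T)$, and let $x\in\mathcal S_t$ be generic. By (5), the right side of (6) meets $\mathcal K$. So $D\Phi^{t+N}(x)v\in\mathcal K$ for some $v$. Uniformly for $v'$ near $v$ and small $s>0$,

$$\Phi^{t+N}(x+sv')-\Phi^{t+N}(x)\in\mathcal K,$$

which forces $x+sv'\notin\mathcal S_t$. Hence no generic point is a density point of $\mathcal S_t$. By the Lebesgue density theorem, $\mathcal S_t$ is null.

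The interiors of countably many balls $\mathcal B$ cover all the points $W^*$ considered above. An orbit converging to such a point starts in one of the countably many associated sets $\mathcal S_t$. ∎

## B Proof of Theorem 2

### B.1 Stationary Points

In this subsection $\Omega$ is arbitrary. Given $(W,H)$, put

$$Z=WH^T,\quad R=\mathcal P_\Omega(Y-Z),\quad G=L_w^{-1/2}RL_h^{-1/2},\quad\bar W=L_w^{1/2}W,\quad\bar H=L_h^{1/2}H.$$

Stationarity says $G\bar H=\bar W$ and $G^T\bar W=\bar H$. It follows that $\bar W^T\bar W=\bar H^T\bar H$. So there are compact singular value decompositions $\bar W=U_0\Sigma^{1/2}O^T$ and $\bar H=V_0\Sigma^{1/2}O^T$, with $GV_0=U_0$ and $G^TU_0=V_0$. In particular,

$$\langle R,Z\rangle=\operatorname{tr}\Sigma=\|Z\|_{\mathscr A},\qquad F(W,H)=f(Z).\tag{7}$$

Define

$$\nu:=\operatorname{rank}Z+\#\{i:\sigma_i(G)>1\}.$$

**Lemma 1.** *If $(W,H)$ is second-order stationary and $\nu\le k$, then $\|G\|\le1$, $Z$ solves (2), and $(W,H)$ solves (1).*

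**Proof** If $\operatorname{rank}Z=k$, then $\nu\le k$ gives $\|G\|\le1$. Otherwise we argue as in [2]. Choose a unit vector $e$ with $We=He=0$, and a top singular pair $u,v$ of $G$. Replacing $(\bar W,\bar H)$ by $(\bar W+tue^T,\bar H+tve^T)$ changes $F$ by $t^2(1-\|G\|)+O(t^4)$. So again $\|G\|\le1$.

Together with (7), this says $R\in\partial\|Z\|_{\mathscr A}$, which is the optimality condition for (2). Then $F(W,H)=\min f\le\min F$. ∎

**Lemma 2.** *Suppose a stationary point satisfies $R=Y_0+\Xi-pZ$, where $p>0$, $\operatorname{rank}Y_0\le r$ and $\|\Xi\|_{\mathscr A}^*\le\eta$. Then there are $\nu\times\nu$ matrices $A,B\succ0$, $S\succeq0$ and $N$ with*

$$\operatorname{cond}A\le\kappa_w,\quad\operatorname{cond}B\le\kappa_h,\quad\|N-I\|\le\eta,\quad\operatorname{rank}(S+ANB)\le r.\tag{8}$$

**Proof** Extend $U_0,V_0$ to $U,V$ by appending the singular vectors of $G$ with singular value above 1. Put $S=\operatorname{diag}(p\Sigma,0)$ and $C=(U^TGV)^{-1}$. Then $C$ is diagonal, $0\prec C\preceq I$ and $CS=S$. By hypothesis,

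$$G=L_w^{-1/2}(Y_0+\Xi)L_h^{-1/2}-L_w^{-1}USV^TL_h^{-1}.$$

Multiply by $CU^T$ on the left and by $V$ on the right. This shows that $N+CPSQ$ has rank at most $r$, where

$$P=U^TL_w^{-1}U,\qquad Q=V^TL_h^{-1}V,\qquad N=I-CU^TL_w^{-1/2}\Xi L_h^{-1/2}V.$$

Let $P'=CPC+\lambda_{\min}(P)(I-C^2)$. Then $P'S=CPS$ and $\lambda_{\min}(P)I\preceq P'\preceq\lambda_{\max}(P)I$. Take $A=(P')^{-1}$ and $B=Q^{-1}$. ∎

### B.2 Bounding $\nu$

For $\gamma>1$ and an integer $j\ge1$, define $\zeta_j(\gamma)\in(0,1)$ by

$$\mu(\zeta_j(\gamma))\,\mu(\gamma^{-1/2})=\pi^2j/2.$$

We use the following result [13, Theorem 2.1, equation (3.5), and the proof of Corollary 4.2]. Let $a<b<c<d$ have cross-ratio $\gamma=\frac{(c-a)(d-b)}{(c-b)(d-a)}$. Then $\zeta_j(\gamma)$ is the degree $j$ Zolotarev number of the intervals $[a,b]$ and $[c,d]$. If $A_1,A_2$ are symmetric with spectra in $[c,d]$ and $[a,b]$ respectively, and $\operatorname{rank}(A_1X-XA_2)\le r$, then $\sigma_{1+jr}(X)\le\zeta_j(\gamma)\|X\|$.

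The function $\zeta_j$ is continuous and strictly increasing. For $\kappa_w>1$, definition (3) shows that

$$\zeta_j(\kappa_w)-\kappa_h^{-1/2}\ \text{ has the same sign as }\ \theta-j.\tag{9}$$

The intervals $[-t,0]$ and $[1,\kappa_w]$ have cross-ratio $\kappa_w(1+t)/(\kappa_w+t)<\kappa_w$. So if $A$ has spectrum in $[1,\kappa_w]$, $T\succeq0$ and $X\ne0$, then

$$\operatorname{rank}(AX+XT)\le r\ \Longrightarrow\ \sigma_{1+jr}(X)<\zeta_j(\kappa_w)\|X\|.\tag{10}$$

**Lemma 3.** *If (8) holds with $\eta=0$, then $\nu\le qr$.*

**Proof** Rescale $A$ and $S$ so that $A$ has spectrum in $[1,\kappa_w]$. If $\kappa_w=1$, then $S+AB\succ0$ and $\nu\le r$. Otherwise put $X=B^{1/2}$ and $T=X^{-1}SX^{-1}\succeq0$. The matrix $AX+XT=(AB+S)X^{-1}$ has rank at most $r$. If $\nu>qr$, then (10) gives

$$\kappa_h^{-1/2}\le\sigma_{1+qr}(X)/\|X\|<\zeta_q(\kappa_w).$$

By (9), $\theta>q$, a contradiction. ∎

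### B.3 Conclusion

In the fully observed case $R=Y-Z$. Lemmas 2 and 3 give $\nu\le qr\le k$, so Lemma 1 and Theorem 1 apply. In particular, the unique solution of (2) has rank at most $k$.

In the variable $M=L_w^{1/2}ZL_h^{1/2}$, problem (2) is a nuclear norm plus a strongly convex quadratic with condition number at most $\kappa_w\kappa_h$. Proximal gradient descent therefore converges linearly. Truncating an iterate to rank $k$ at most doubles its Frobenius distance to the solution. A balanced factorization of the truncation then solves (1) to the required accuracy. ∎

**Proof of Corollary 1** In each of $L_w^{-1}$ and $L_h^{-1}$, lower the largest eigenvalue to the second largest. The new matrices have condition numbers at most $3+2\sqrt2$, for which $q=1$. The substitution changes $L_w^{-1}USV^TL_h^{-1}$ by a matrix of rank at most two. So the proof of Lemma 2 gives (8) with these condition numbers and with $r+2$ in place of $r$. Lemma 3 yields $\nu\le r+2$. ∎

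## C Proof of Theorem 3

### C.1 A Robust Bound on $\nu$

**Lemma 4.** *Assume (8). There is $\eta_0=\eta_0(\kappa_w,\kappa_h)\in(0,\frac12]$ such that $\eta\le\eta_0$ implies $\nu\le(\lfloor\theta\rfloor+1)r$. Moreover, $\eta\le\frac12$ implies $\nu\le\tilde qr$.*

**Proof** For the first claim, let $j=\lfloor\theta\rfloor+1$. If $\kappa_w=1$, increase it slightly while keeping $j>\theta$. By (9),

$$\eta_0:=\frac{\kappa_h^{-1/2}-\zeta_j(\kappa_w)}{2\kappa_w}>0.$$

Take $A,X,T$ as in Lemma 3, and set

$$X_1=\int_0^\infty e^{-tA}A(N-I)Xe^{-tT}\,dt.$$

Then $\|X_1\|\le\eta\kappa_w\|X\|$, and $A(X+X_1)+(X+X_1)T=(ANB+S)X^{-1}$ has rank at most $r$. If $\nu>jr$, then (10) gives $\kappa_h^{-1/2}-\eta\kappa_w<\zeta_j(\kappa_w)(1+\eta\kappa_w)$. This is false for $\eta\le\eta_0$.

For the second claim we adapt the Cayley transform argument of [16]. After transposing and rescaling, assume that $\kappa_w\le\kappa_h$ and that $A$ has spectrum in $[1,\kappa_w]$. Put $C=AN$. On the kernel of $S+CB$ we have $x^TCBx=-x^TSx\le0$. Hence $CB+BC^T$ has at most $r$ positive eigenvalues.

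The matrix $C$ is similar, through $A^{1/2}$, to $A^{1/2}NA^{1/2}$. The numerical range of the latter lies in

$$\mathcal D=\{z:\tfrac12\le|z|\le\tfrac32\kappa_w,\ |\arg z|\le\pi/6\}.$$

Let $a=\lceil\log_4(3\kappa_w)\rceil$ and $b=\lceil\log_5(6\kappa_w\kappa_h)\rceil$, and define

$$\phi(z)=\prod_{i=0}^{a-1}\Big(\frac{z-4^i}{z+4^i}\Big)^b.$$

On $\mathcal D$ each fraction has modulus at most 1. For each $z\in\mathcal D$, some $i$ has $|z|/4^i\in[\frac12,2]$, and that fraction has squared modulus at most $\frac{5/2-\sqrt3}{5/2+\sqrt3}<\frac15$. The norm of a rational function of a matrix is at most $1+\sqrt2$ times its supremum on the numerical range [17]. Therefore

$$\|\phi(C)\|^2<6\kappa_w5^{-b}\le1/\kappa_h,$$

and $B-\phi(C)B\phi(C)^T\succ0$.

For $\rho>0$ and $C_\rho=(C-\rho I)(C+\rho I)^{-1}$,

$$B-C_\rho BC_\rho^T=2\rho(C+\rho I)^{-1}(CB+BC^T)(C+\rho I)^{-T}.$$

Telescoping writes $B-\phi(C)B\phi(C)^T$ as a sum of $ab$ symmetric matrices, each with at most $r$ positive eigenvalues. Hence $\nu\le abr=\tilde qr$. ∎

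### C.2 Controlling the Sampling Error

Let $\Delta_{ij}=\mathbf 1\{(i,j)\in\Omega\}-p$. Consider an $m\times n$ matrix with independent centered entries, bounded by 2 and with variances at most $p$. When $d\ge\log(m+n)$, its norm is at most $C_0\sqrt d$ with probability at least $1-(m+n)^{-3}$, for an absolute constant $C_0$. This is [18, Corollary 3.12 and Remark 3.13] applied to the symmetric dilation. Combining this with Chernoff's bound, with probability at least $1-1/(m+n)$,

$$\|\Delta\|\le C_0\sqrt d,\qquad\|\mathcal P_\Omega Y-pZ^\star\|\le C_0\sqrt d,$$

and every row and column has at most $8d$ observations. This event does not involve the graphs, and we work on it from now on.

Take any stationary point, and let $w_i$ be a row of $W$ of largest norm. The longest row is also used in [19], there with an added row penalty. Here the signs of the Laplacian suffice:

$$\langle w_i,(L_wW)_i\rangle=\lambda_w\|w_i\|^2+\lambda_L\sum_lE^w_{il}\big(\|w_i\|^2-\langle w_i,w_l\rangle\big)\ge\lambda_w\|w_i\|^2.$$

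Since $L_wW=RH$, the left side equals $\sum_{j:(i,j)\in\Omega}(Y_{ij}-Z_{ij})Z_{ij}$. Each term is at most $Y_{ij}^2/4$. So all rows satisfy $\|w_i\|^2\le2d/\lambda_w$, and likewise $\|h_j\|^2\le2d/\lambda_h$.

Write $\circ$ for the entrywise product and $W^{(a)},H^{(a)}$ for the columns of the factors. For unit vectors $u,v$, Cauchy–Schwarz gives the standard estimate

$$u^T(\Delta\circ Z)v=\sum_a(u\circ W^{(a)})^T\Delta\,(v\circ H^{(a)})\le\|\Delta\|\max_i\|w_i\|\max_j\|h_j\|\le\frac{2C_0d^{3/2}}{\lambda}.$$

Now $R=pZ^\star+\Xi-pZ$ with $\Xi=(\mathcal P_\Omega Y-pZ^\star)-\Delta\circ Z$. If $\lambda\ge\gamma d^{3/4}$ and $\gamma\ge1$, then

$$\|\Xi\|_{\mathscr A}^*\le\frac{\|\Xi\|}{\lambda}\le C_0\Big(\frac{\sqrt d}{\lambda}+\frac{2d^{3/2}}{\lambda^2}\Big)\le\frac{4C_0}{\gamma}.$$

Choose $C'$ and $C$ so that this is at most $\eta_0$ in case (a) and at most $\frac12$ in case (b). Lemmas 2 and 4 give $\nu\le k$, so Lemma 1 and Theorem 1 apply. Finally, (7) and $\|R\|_{\mathscr A}^*\le1$ give

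$$p\|Z^\star-Z\|_F^2=\langle R-\Xi,Z^\star-Z\rangle\le\tfrac32\|Z^\star\|_{\mathscr A}-\tfrac12\|Z\|_{\mathscr A}.\qquad∎$$

## D Proof of Theorem 4

By symmetry, assume $\kappa_w>1$. Implied constants depend only on the fixed parameters of the theorem. The final data matrix is $m\times m$, and in this appendix $n$ denotes the number of vertices of a cut instance.

### D.1 A Rank One Block That Uses $q$ Factors

**Lemma 5.** *There are $q\times q$ matrices $A,B,Z_0$ with algebraic entries such that $A$ and $B$ are symmetric with spectra in $[1,\kappa_w]$ and $[1,\kappa_h]$, the matrix $A^{1/2}Z_0B^{1/2}$ is symmetric positive definite, and $Z_0+A^{1/2}B^{1/2}$ has rank one.*

**Proof** If $q=1$, take $A=B=Z_0=1$. Otherwise let $j=q-1<\theta$. By (9), we can choose $\gamma\in(1,\kappa_w)$ with $\zeta:=\zeta_j(\gamma)>\kappa_h^{-1/2}$. Choose $\ell\in(0,1)$ with $(1+\ell)^2/(4\ell)=\gamma$. This is the cross-ratio of $[-1,-\ell]$ and $[\ell,1]$.

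Zolotarev's extremal function for these intervals equioscillates (see [20]). Precisely, there are $z_1,\dots,z_j\in(\ell,1)$ and $1=x_0>\dots>x_j=\ell$ with

$$\prod_{a=1}^j\frac{x_i-z_a}{x_i+z_a}=(-1)^i\sqrt\zeta.\tag{11}$$

Put $\pi_i=\prod_l(x_i+x_l)$ and $\omega_i=\pi_i/\prod_{l\ne i}(x_i-x_l)$. The sign of $\omega_i$ is $(-1)^i$. Define

$$b_i=|\omega_i|^{1/2},\qquad X_{il}=\frac{b_ib_l}{x_i+x_l},\qquad J=\operatorname{diag}((-1)^i).$$

The Cauchy matrix $X$ is positive definite. For a polynomial $g$ of degree at most $j$, Lagrange interpolation gives

$$\frac{(-1)^jg(-x_i)}{\pi_i}=\sum_l\frac{\omega_l}{x_i+x_l}\,\frac{g(x_l)}{\pi_l}.$$

So, in the coordinates $(b_ig(x_i)/\pi_i)_i$, the matrix $XJ$ represents the involution $g(z)\mapsto(-1)^jg(-z)$. Hence $X^{-1}=JXJ$ and $\operatorname{cond}X=\|X\|^2$.

Take $g(z)=\prod_a(z-z_a)$. By (11), the positive vector $v_i=b_i\prod_a(x_i+z_a)/\pi_i$ satisfies $v=\sqrt\zeta\,Xv$. The Perron–Frobenius theorem gives $\|X\|=\zeta^{-1/2}$. Therefore $\operatorname{cond}(X^2)=\zeta^{-2}<\kappa_h$.

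For $0<\alpha<\ell$ and $\beta>1$, define the positive diagonal matrices

$$A=\operatorname{diag}\Big(\frac{x_i+\alpha}{x_i+\beta}\Big),\qquad T=\operatorname{diag}\Big(\frac{x_i-\alpha}{\beta-x_i}\Big).$$

Then

$$(AX+XT)_{il}=\frac{(\beta-\alpha)b_ib_l}{(x_i+\beta)(\beta-x_l)},\tag{12}$$

which has rank one. As $\alpha\uparrow\ell$ and $\beta\downarrow1$, $\operatorname{cond}A$ tends to $\gamma$. Fix $\alpha,\beta$ with $\operatorname{cond}A<\kappa_w$.

Identity (12) holds for all values of $x_i,b_i,\alpha,\beta$, and our inequalities are strict. We may therefore perturb these numbers to rationals. Rescale $(A,T)$ jointly, and $X$ separately, so that $\lambda_{\min}(A)=\lambda_{\min}(X)=1$. Set $B=X^2$ and $Z_0=A^{-1/2}XT$. Then

$$A^{1/2}Z_0B^{1/2}=XTX\succ0,\qquad Z_0+A^{1/2}B^{1/2}=A^{-1/2}(XT+AX).\qquad∎$$

### D.2 A Block That Encodes Maximum Cut

Take a simple graph on $\{1,\dots,n\}$, with $n$ large, edge set $\mathcal E$ and adjacency matrix $(a_{ij})$. Let $\mathrm{mc}$ be the largest size of a cut with exactly $k_1$ vertices on one side. Let $\Gamma$ be skew-symmetric with $\Gamma_{ij}=a_{ij}$ for $i<j$. Put $\epsilon=n^{-10}$ and $D=\operatorname{diag}(1+in^{-3})_{i=1}^n$, and define

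$$\mathrm{val}:=\min\Big\{\tfrac12\|I+\epsilon\Gamma-X\|_F^2:\ DX\text{ symmetric},\ DX\succeq0,\ \operatorname{rank}X\le k_1\Big\}.\tag{13}$$

**Lemma 6.** $\ \mathrm{val}=\frac{n-k_1}{2}+\epsilon^2\big(|\mathcal E|-\frac12\mathrm{mc}+O(n^{-2})\big)$.

**Proof** The feasible matrices are $X=D^{-1/2}PD^{1/2}$ with $P\succeq0$ of rank at most $k_1$. For $i<j$, put

$$u_{ij}:=X_{ij}-X_{ji}=\beta_{ij}P_{ij},\qquad\beta_{ij}=\beta_{ji}:=\frac{|D_{jj}-D_{ii}|}{\sqrt{D_{ii}D_{jj}}}\in[\tfrac12n^{-3},n^{-2}].$$

Let $\Pi$ be an orthogonal projector of rank $k_1$ whose range contains that of $P$. We have $\operatorname{tr}X=\operatorname{tr}P$ and $\|X\|_F^2=\operatorname{tr}P^2+\|u\|_2^2$. So the objective in (13) equals $\frac{n-k_1}{2}+\epsilon^2|\mathcal E|-g(P)$, where

$$g(P)=-\tfrac12\|P-\Pi\|_F^2+\sum_{i<j}\big(\epsilon a_{ij}u_{ij}-\tfrac12u_{ij}^2\big).$$

*Lower bound on $\max g$.* Let $S$ attain $\mathrm{mc}$, with $|S|=k_1$. Put $C_{ij}=\epsilon a_{ij}/\beta_{ij}$ for $i\in S$ and $j\notin S$. In the block order $(S,S^c)$, take

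$$P=\begin{pmatrix}I&C\\C^T&C^TC\end{pmatrix}.$$

Each cut edge contributes exactly $\epsilon^2/2$. Also $\|P-\Pi\|_F=\|C^TC\|_F\le\|C\|_F^2\le n^8\epsilon^2$. The remaining terms of $g$ thus total $O(n^{16}\epsilon^4+n^7\epsilon^3)=O(\epsilon^2n^{-3})$.

*Upper bound on $\max g$.* Coordinate projectors have $g=0$, so we may assume $g(P)\ge0$. Then

$$\tfrac12\|P-\Pi\|_F^2+\tfrac12\|u\|_2^2\le\epsilon n\|u\|_2.$$

This gives $\|u\|_2\le2\epsilon n$ and $\|P-\Pi\|_F\le\epsilon n$. Hence the off-diagonal part of $\Pi$ has Frobenius norm at most $\rho:=7\epsilon n^4$. From $\Pi^2=\Pi$ we get, for $i\ne j$,

$$\Pi_{ii}(1-\Pi_{ii})=\sum_{l\ne i}\Pi_{il}^2,\qquad\Pi_{ij}(1-\Pi_{ii}-\Pi_{jj})=\sum_{l\ne i,j}\Pi_{il}\Pi_{lj}.$$

Let $S=\{i:\Pi_{ii}\ge\frac12\}$. The first identity gives $\sum_i|\Pi_{ii}-\mathbf 1_S(i)|\le2\rho^2<\frac12$, so $|S|=k_1$. The second then gives $|\Pi_{ij}|\le2\rho^2$ whenever $i\ne j$ lie on the same side of the cut.

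In the sum defining $g$, each cut edge contributes at most $\epsilon^2/2$, and each non-edge at most 0. The uncut edges together contribute at most

$$\epsilon n^{-2}\sum_{\text{uncut}}|P_{ij}|\le\frac\epsilon n\|P-\Pi\|_F+\epsilon\rho^2\le\tfrac12\|P-\Pi\|_F^2+50\epsilon^2n^{-2}.$$

Therefore $g(P)\le\epsilon^2(\frac12\mathrm{mc}+50n^{-2})$. ∎

### D.3 Combining the Blocks

Put $\tau=n^{-50}$, and take $t\ge1$ copies of the block in Lemma 5:

$$\tilde L_w=(I_t\otimes A)\oplus D^2,\qquad\tilde L_h=(I_t\otimes B)\oplus I_n,\qquad Q=(I_t\otimes Z_0)\oplus\tau(I+\epsilon\Gamma).$$

Let $R_0=\tilde L_w^{1/2}\tilde L_h^{1/2}$, $\tilde Y=R_0+Q$ and $k=qt+k_1$. The last block of $\tilde Y$ has positive definite symmetric part, so $r=\operatorname{rank}\tilde Y=t+n$. Let $\mathrm{OPT}$ be the value of (1) for this instance, and let $c_0=\frac12\|R_0\|_F^2+\langle R_0,Q\rangle$.

**Lemma 7.** $\ \mathrm{OPT}=c_0+\tau^2\big(\mathrm{val}+O(\epsilon^2n^{-2})\big)$, *uniformly in $t$.*

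**Proof** Define $\psi(M)=\|M\|_*-\operatorname{tr}M$. This function is nonnegative, vanishes on positive semidefinite matrices, and is 2-Lipschitz in the nuclear norm. It does not increase on passing to a diagonal block, because $\|M\|_*$ is at least the sum of the nuclear norms of the diagonal blocks.

If $M=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition, then $|M|:=\sum_i\sigma_iv_iv_i^T$ is positive semidefinite, has the same rank as $M$, and satisfies

$$\|M-|M|\|_F^2=\sum_i\sigma_i^2\|u_i-v_i\|^2\le2\|M\|\psi(M).\tag{14}$$

Expanding the square in $f$ gives

$$f(Z)=c_0+\tfrac12\|Q-Z\|_F^2+\psi(\tilde L_w^{1/2}Z\tilde L_h^{1/2}).\tag{15}$$

Take $Z=(I_t\otimes Z_0)\oplus\tau X$, with $X$ optimal in (13). This shows $\mathrm{OPT}\le c_0+\tau^2\mathrm{val}$.

Conversely, let $Z$ minimize $f$ over rank at most $k$. Write its blocks as $Z_{11},Z_{12},Z_{21},Z_{22}$, with $Z_{22}$ of size $n\times n$. Since $\mathrm{val}\le n$, equation (15) gives

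$$\|Q-Z\|_F^2\le2n\tau^2,\qquad\psi(DZ_{22})\le n\tau^2.$$

As $Z_0$ is a fixed invertible matrix, $\|Z_{11}^{-1}\|=O(1)$. The Schur complement $Z'=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$ has rank at most $k-qt=k_1$, and

$$\|Z'-Z_{22}\|_*\le\|Z_{21}\|_F\|Z_{11}^{-1}\|\|Z_{12}\|_F=O(n\tau^2).$$

Hence $\psi(DZ')=O(n\tau^2)$ and $\|DZ'\|=O(\sqrt n\,\tau)$. The matrix $X=\tau^{-1}D^{-1}|DZ'|$ is feasible in (13), and (14) gives $\|X-Z_{22}/\tau\|_F=O(n\sqrt\tau)$. By (15),

$$\frac{\mathrm{OPT}-c_0}{\tau^2}\ge\tfrac12\|I+\epsilon\Gamma-Z_{22}/\tau\|_F^2\ge\mathrm{val}-O(n^{3/2}\sqrt\tau).$$

Finally, $n^{3/2}\sqrt\tau\le\epsilon^2n^{-2}$. ∎

By Lemmas 6 and 7, an estimate of $\mathrm{OPT}$ with error $o(\tau^2\epsilon^2)=o(n^{-120})$ determines the integer $\mathrm{mc}$.

### D.4 Setting the Width and Passing to Paths

Maximum cut in simple graphs is NP-hard [21]. Given an instance on $n_0$ vertices, add isolated vertices to reach $n=k_1+k_2$, where $k_1,k_2\ge n_0$. Then $\mathrm{mc}$ is the maximum cut of the original graph.

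For $c=a/b<q$, with $a,b$ positive integers, choose

$$t=a^2n_0,\qquad k_1=an_0,\qquad k_2=\big(a(qb-a)+b-a\big)n_0.$$

Since $qb-a\ge1$, we have $k_2\ge n_0$. Substitution gives $b(qt+k_1)=a(t+k_1+k_2)$, that is, $k=cr$. For the last claim of the theorem, choose instead $k_1=k_2=n_0$ and $t=(2qn_0)^{\lceil1/\xi\rceil}$. Then $qr-k\le2qn_0\le r^\xi$.

Let $s=qt+n$ be the size of $\tilde Y$, and put $m=s^{123}$. The path penalty $L_w$ has explicit cosine eigenvectors, with eigenvalues

$$1+(\kappa_w-1)\sin^2\frac{\pi i}{2m},\qquad0\le i<m.$$

Each point of $[1,\kappa_w]$ has at least $s$ of these within distance $O(s/m)$. Match the eigenvalues of $\tilde L_w$ greedily to distinct eigenvectors of $L_w$, and do the same for $\tilde L_h$. This gives $m\times s$ matrices $U,V$ with orthonormal columns that span invariant subspaces of $L_w,L_h$ and satisfy

$$\|U^TL_wU-\tilde L_w\|+\|V^TL_hV-\tilde L_h\|=O(s/m).$$

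Set $Y=U\tilde YV^T$. Replacing $(W,H)$ by $(UU^TW,VV^TH)$ increases no term of $F$. Since $\tilde L_w,\tilde L_h\succeq I$, the value of the path instance is therefore $(1+O(s/m))\mathrm{OPT}$. As $\mathrm{OPT}\le\frac12\|\tilde Y\|_F^2=O(s)$, the two values differ by $O(s^{-121})$.

It remains to make $Y$ rational. Its $r$ nonzero singular values lie between two positive constants. Factor each rank one block of $\tilde Y$, so that $Y$ is a product of an $m\times r$ and an $r\times m$ matrix of bounded norm. Round both factors to precision $m^{-4}$. This preserves the rank and changes $Y$ by $O(m^{-3})$ in Frobenius norm. The quantity $\sqrt{2\min F}$ is 1-Lipschitz in $Y$, so the value changes by $O(m^{-2})$.

The entries used, and $c_0$, are built from fixed algebraic numbers, square roots and cosines. They can be computed to the required precision in polynomial time. An estimate of the final value to within $1/m$ thus gives $\mathrm{OPT}$ to within $O(n^{-121})$, and determines the maximum cut. ∎
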